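# Formation of Random Regular Multi-Agent Networks by Local Rewiring, in Nearly Linear Time for Bounded Degrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how long a peer-to-peer network needs to become a random $k$-regular graph when its agents keep no memory, do not know the network size $n$, and rewire only nearby links. Existing protocols for this task converge, but no rate has been proved for them. We give an asynchronous protocol that never disconnects the network and applies whenever $3\le k<n$ and $nk$ is even. From any connected graph it reaches exact $k$-regularity in time $n(\Delta\ln n)^{O(1)}$ with high probability. Here each agent acts once per time unit on average, and $\Delta-2$ is the larger of $k$ and the initial maximum degree. The bound is polynomial for all initial graphs and nearly linear for bounded degrees. If $k$ is even or at most a small power of $n$, the graph is also nearly uniform by that time, so for fixed $k$ its algebraic connectivity is at least $k-2\sqrt{k-1}-o(1)$ with high probability. For fixed $k$, linear time is necessary for all local protocols that preserve connectivity, never increase the total degree error, and use symmetric rates for moves that preserve the multiset of degrees.

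## 1 Introduction

Networks of agents without central infrastructure must repair their own topology after failures and attacks. Random regular graphs are a natural target. They have few edges, and by Friedman's theorem [4] their algebraic connectivity is asymptotically the best possible for their degree.

Several local protocols steer a network toward this target. Yazıcıoğlu *et al.* [2] obtain a random regular graph whose degree depends on the initial one. Sanai Dashti *et al.* [3] let the designer choose the degree, but reach regularity only approximately. The closest work is the CFOR-REG Protocol of Zhao *et al.* [1]. For even $k\ge4$, its main theorem states that the graph stays connected, almost surely becomes $k$-regular, and is uniform in the limit, from which a bound on the limiting algebraic connectivity is deduced. These results are qualitative, and we know of no polynomial bound on the formation time of such a protocol.

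Rates are available when the graph is regular from the start. The relevant operation is the swap, or flip, of Mahlmann and Schindelhauer [5]. Feder *et al.* [6] proved that it mixes in polynomial time, and Cooper *et al.* [7] obtained $O(n^{16}\log n)$ steps for fixed even degree. Faster bounds on the time to reach an expander hold for degrees growing with $n$ [8, 9]. Massoulié and Varloot [10] obtain polylogarithmic mixing time on a special family of graphs built on a fixed ring. Overlay algorithms [11, 12] start from arbitrary connected graphs and are very fast, but they use identifiers and memory and do not aim at the uniform regular graph.

**The main contribution of this paper** is a memoryless local protocol, built from the operations of [1], with a bound on its formation time. It strengthens the main theorem of [1] in three respects.

- From every connected graph, the network becomes exactly $k$-regular in time $n(\Delta\ln n)^{O(1)}$, where $\Delta$ bounds $k$ and the initial degrees. If $k$ is even or at most a small power of $n$, it is also nearly uniform within this time.
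- Odd $k$ is allowed whenever $nk$ is even. Degrees never exceed $\max\{d_{\max}(0),k\}+2$, and the number of degree-changing actions is optimal up to a constant factor.
- For bounded degrees, the time is optimal up to logarithmic factors within a class of monotone protocols that contains ours.

The protocol is asynchronous and differs from CFOR-REG, about whose running time we make no claim.

The proof follows the entropy of the graph while its degree sequence changes. It builds on the simulation of distant edge switches by swaps, due to [6, 7], and on the remark in [7] that this simulation should be cheaper on graphs of small diameter. The key step is to control the remaining graphs for every degree sequence met along the way.

**Structure of the paper.** Section 2 fixes notation and states the results we use. Section 3 presents the protocol and its analysis. Section 4 gives the lower bound and discusses attacks. Section 5 concludes.

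## 2 Preliminaries on graph theory and networks

Graphs are simple, with node set $\{1,\dots,n\}$ and $m$ edges. Node $i$ has neighbor set $\mathcal N_i$ and degree $d_i$. The algebraic connectivity $\lambda_2$ is the second smallest Laplacian eigenvalue. A *bridge* is an edge that lies on no cycle. In a graph of diameter $D$, every other edge $e$ lies on a cycle of length at most $2D+2$, because the middle node of a shortest cycle through $e$ is within distance $D$ of $e$.

**Definition 1.** Let $a,u,v,b$ be distinct nodes such that $au,vb$ are edges and $av,ub$ are not. The *switch* $(a,u,v,b)$ replaces $au,vb$ by $av,ub$. It is a *swap* if $uv$ is an edge.

Contracting $uv$ gives the same graph before and after a swap. Hence a swap preserves connectivity and changes each distance by at most one.

Fix a degree sequence $\mathbf d$ with $3\le d_i\le\Delta$, and let $\Omega=\Omega_{\mathbf d}$ be the set of connected graphs with these degrees. We write $X\lesssim Y$ if $X\le(\Delta\ln n)^CY$ for an absolute constant $C$. For example, $m\lesssim n$. For $f:\Omega\to\mathbb R$, $\mathcal A\subseteq\Omega$ and $\theta>0$, put

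$$\|f\|_{\mathcal A}^2=\sum_{G\in\mathcal A}f(G)^2,\qquad \|f\|=\|f\|_\Omega,\qquad H_\theta(f)=\sum_{G\in\Omega}f(G)^2\ln\frac{f(G)^2}{\theta\|f\|^2}.$$

Extend $f$ by zero to disconnected graphs, and put

$$\mathcal Q(f)=\sum_{\{G,G'\}\text{ swap}}(f(G)-f(G'))^2,\qquad \mathcal W(f)=\frac1n\sum_{G\in\Omega}\ \sum_{G'\text{ switch of }G}(f(G)-f(G'))^2 .$$

The first sum runs over pairs of graphs in $\Omega$. In the *configuration model*, the $2m$ half-edges are paired uniformly at random. Each $G\in\Omega$ then has probability

$$\nu=\nu_{\mathbf d}=\frac{\prod_id_i!}{(2m-1)!!}\le\frac1{|\Omega|}.$$

We use the path method of [15] in the following form. Consider sequences $\sigma$ of at most $\ell$ swaps, leading from $G_\sigma$ to $G'_\sigma$, with weights $w_\sigma\ge0$. The *load* of a swap is the total weight of the sequences that use it. If all loads are at most $\rho$, then erasing loops and applying Cauchy–Schwarz gives

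$$\sum_\sigma w_\sigma(f(G_\sigma)-f(G'_\sigma))^2\le\ell\rho\,\mathcal Q(f),\tag{1}$$

$$\sum_\sigma w_\sigma f(G_\sigma)^2\le2\ell\rho\,\mathcal Q(f)+2\sum_\sigma w_\sigma f(G'_\sigma)^2.\tag{2}$$

**Proposition 1** (Friedman [4]). *For fixed $k\ge3$ and $\eta>0$, a uniform $k$-regular graph has $\lambda_2\ge k-2\sqrt{k-1}-\eta$ with probability $1-o(1)$ as $n\to\infty$ with $nk$ even.*

**Proposition 2** (Lee and Yau [13]). *For a uniform permutation $\sigma$ of $N$ objects and any real function $F$,*

$$\mathbb E\Big[F^2\ln\frac{F^2}{\mathbb EF^2}\Big]\le C\,\frac{\ln N}{N}\sum_{\tau}\mathbb E\big(F(\tau\sigma)-F(\sigma)\big)^2,$$

*where $\tau$ ranges over the transpositions and $C$ is absolute.*

**Proposition 3** (Robertson [14, Theorem 1.2]). *There is an absolute $C$ such that, if $m\ge C\Delta^8$, the lazy switch chain on all graphs with degrees $\mathbf d$ has mixing time at most $C\Delta^2m\ln m$.*

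That chain is symmetric, and its off-diagonal transition probabilities are $O(m^{-2})$. Relaxation time is at most a constant times mixing time [16, Chapter 12]. So under the same hypothesis,

$$\|f\|^2\lesssim\mathcal W(f)\qquad\text{whenever }\textstyle\sum_Gf(G)=0.\tag{3}$$

**Proposition 4** ([5]; [7, Theorem 1.1]). *For $k\ge3$, any two connected $k$-regular graphs on the same nodes are joined by swaps. For even $k\ge4$ and $n\ge8$, the symmetric swap chain on these graphs mixes in $n^{O(1)}$ steps. Hence, in that case, $\|f\|^2\le n^{O(1)}\mathcal Q(f)$ whenever $\sum_Gf(G)=0$.*

## 3 Proposed distributed protocol

### 3.1 Monotone formation of connected random $k$-regular graphs

Call a node *odd* if $d_i-k$ is positive and odd. Each agent has an independent Poisson clock of rate one, so one time unit corresponds to one synchronous iteration in the sense that each agent acts once on average. All picks below are uniform among the admissible choices.

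> **MFOR-REG Protocol.** When its clock rings, agent $i$ tosses a fair coin. On heads it executes Rule 1. On tails it executes the first applicable rule among Rules 2–4, if there is one.
>
> **Rule 1 (Swap).** Pick $j,a\in\mathcal N_i$ and $b\in\mathcal N_j$ independently. If $(a,i,j,b)$ is a swap, perform it.
>
> **Rule 2 (Fill), if $d_i<k$.** Pick $h$ at distance two from $i$. If $d_h\le d_i$, add $ih$. Otherwise pick $b\in\mathcal N_h\setminus\mathcal N_i$ and replace $hb$ by $hi,ib$.
>
> **Rule 3 (Pair), if $i$ is odd and has an odd neighbor.** Pick an odd neighbor $j$. If $i$ and $j$ have a common neighbor, remove $ij$. Otherwise pick $h\in\mathcal N_i\setminus\{j\}$ and replace $ih$ by $jh$.
>
> **Rule 4 (Shed), if $d_i\ge k+2$ and $i$ lies in a triangle.** If $\mathcal N_i$ is a clique, pick distinct $a,b\in\mathcal N_i$ and remove $ia,ib,ab$. Otherwise pick distinct non-adjacent $a,b\in\mathcal N_i$ such that $a$ has a neighbor in $\mathcal N_i$, and replace $ia,ib$ by $ab$.

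All picks are possible. In Rule 2, the node $h$ exists because the graph is connected and $d_i<k\le n-1$. In Rule 4, take a node of $\mathcal N_i$ that has a neighbor in $\mathcal N_i$. Either it can serve as $a$, or it is adjacent to all the others and any non-adjacent pair works.

We call an execution of Rule 2, 3 or 4 a *repair*. A node to which one of these rules applies is *ready*.

**Theorem 1.** *There are absolute constants $C,c_0>0$ with the following property. Let $3\le k<n$ with $nk$ even, and run the MFOR-REG Protocol from any connected graph $\mathcal G(0)$. For $\varepsilon\in(0,1)$, put*

$$\Delta=\max\{d_{\max}(0),k\}+2,\qquad T_\varepsilon=n(\Delta\ln n)^C\ln(2/\varepsilon).$$

*(i) At all times $\mathcal G(t)$ is connected and has maximum degree at most $\Delta$. At most $2\sum_i|d_i(0)-k|$ repairs ever occur.*

*(ii) With probability at least $1-\varepsilon$, the graph $\mathcal G(t)$ is $k$-regular for all $t\ge T_\varepsilon$.*

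*(iii) The law of $\mathcal G(t)$ converges to the uniform law on connected $k$-regular graphs. If $k$ is even or $k\le n^{c_0}$, the total variation distance is at most $\varepsilon$ for all $t\ge T_\varepsilon$.*

*(iv) For fixed $k$ and $\eta>0$, and every $t\ge T_\varepsilon$,*

$$\operatorname{Prob}\big(\lambda_2(t)\ge k-2\sqrt{k-1}-\eta\big)\ge1-\varepsilon-o(1)\qquad(n\to\infty).$$

Since $\Delta\le n+1$, the time $T_\varepsilon$ is polynomial in $n$ for every initial graph. Any protocol must add or remove at least $\frac12\sum_i|d_i(0)-k|$ edges, so the repair count in (i) has optimal order.

**Remark 1.** Statement (iv) of [1] concerns the limiting expectation of $\lambda_2$ and is written without $\eta$. Friedman's theorem, on which it rests, has this slack, so we keep it. The two protocols have the same limit law, so every property of that law is shared.

Sections 3.2–3.4 concern an arbitrary fixed degree sequence with $3\le d_i\le\Delta$. Theorem 1 is proved in Section 3.5.

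### 3.2 Carrying out distant switches by swaps

Let $v_0,w,v_1,\dots,v_\ell$ be a path such that $v_0v_1$ is not an edge and $w$ is adjacent to none of $v_2,\dots,v_\ell$. The swaps $(v_j,w,v_{j+1},v_{j+2})$, $j=0,\dots,\ell-2$, can be performed in turn. We call this a *transport* of $w$.

After $j\ge1$ of these swaps, the edges $v_0w,wv_1$ have been replaced by the *bypass* $v_0v_1$, the node $w$ subdivides $v_jv_{j+1}$, and nothing else has changed. At the end, $w$ is adjacent to $v_\ell$. The initial graph can be recovered from $w$, its two current path neighbors, and the bypass.

**Lemma 1** (Distant switches). *Let $(a,u,v,b)$ be a switch of $G\in\Omega$, and let $v,w,v_1,\dots,v_\ell=u$ be an induced path avoiding $a$ and $b$. Assume that $w$ is not adjacent to both $a$ and $b$. Assume also that $\ell=1$ or that $u,v$ have no common neighbor. Then the switch is the result of at most $4\ell$ swaps. Given one of these swaps and the nodes $u,v$, there are $\lesssim1$ possibilities for $(G,a,b)$.*

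*Proof.* Let $X_u,X_v,X_w$ be the sets of neighbors of $u,v,w$ off the path. Then $a\in X_u\setminus X_v$ and $b\in X_v\setminus X_u$. Also $X_w\ne\emptyset$, because $d_w\ge3$.

Node $w$ can *trade* an element of $X_w\setminus X_v$ for an element of $X_v\setminus X_w$ in one swap. It can trade with $u$ in the same way in $2\ell-1$ swaps: transport $w$ next to $u$, swap, and transport it back. Trades keep the path induced. Use the first case below that applies.

1. If $b\in X_w$, trade $b$ for $a$ with $u$, then $a$ for $b$ with $v$. The case $a\in X_w$ is symmetric.
2. If some $c\in X_w\setminus X_u$ exists, trade $c$ for $a$ with $u$, then $a$ for $b$ with $v$, then $b$ for $c$ with $u$. The case $c\in X_w\setminus X_v$ is symmetric.
3. Otherwise $u,v$ have a common neighbor, so $\ell=1$. Perform the swaps $(a,u,w,v)$, $(w,u,v,b)$ and $(a,w,v,u)$.

Each case produces the switch. The node $w$ is one of the four nodes of every swap used. An intermediate graph differs from $G$ only on edges among $u,v,w,a,b,c,v_1$ and the two current path neighbors of $w$. Each of these nodes is equal or adjacent to $u$, $v$ or $w$ in the intermediate graph. This leaves $\Delta^{O(1)}$ possibilities. ∎

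### 3.3 Graphs of large diameter

**Lemma 2** (Large diameter). *There are $R,\Lambda\lesssim1$ such that the set $\mathcal F$ of graphs in $\Omega$ having a node at distance more than $R$ from node $1$ satisfies*

$$\|f\|_{\mathcal F}^2\le\Lambda\mathcal Q(f)+n^{-3}\|f\|^2\qquad\text{for all }f.$$

*Proof.* Let $W\ge2$ be an integer to be chosen, and put

$$\gamma=\lceil\log_{3/2}n\rceil,\qquad N=W(\lfloor\log_2n\rfloor+1),\qquad L=(N+1)(4\gamma+10).$$

Consider a graph $G$ having a node at distance at least $L$ from node $1$. Fix a breadth-first tree rooted at node $1$, with levels $V_j$ of sizes $n_j$. We construct a random switch of $G$ whose outcome is hard to reach from other graphs.

*Step 1: choice of the switch.* Call level $j$ *flat* if $n_{j+i}\le\frac32n_j$ for $|i|\le2$. From a level that is not flat, we can move by at most two levels and multiply the size by more than $\frac32$. So there is a flat level within $2\gamma$ of each of the first $N$ positive multiples of $4\gamma+10$. These $N$ levels are at least $10$ apart. By pigeonhole, $W$ of them have sizes in $[s,2s)$ for the same power of two $s$.

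Choose two of these $W$ levels, $j<j'$, uniformly. The number of non-tree half-edges at $V_j$ is at least $3n_j-n_j-n_{j+1}\ge s/2$. Choose uniformly a non-tree edge $e$ meeting $V_j$, and a node $v\in V_{j'}$. Each outcome has probability at most $16/(W^2s^2)$, which we take as its weight.

Let $w$ be the parent of $v$, and let $b\neq w$ be a fixed neighbor of $v$. Take a shortest path $w,v_1,\dots,v_\ell$ from $w$ to $e$ in the subgraph induced by $w$ and $V_0\cup\dots\cup V_{j'-2}$. Write $e=ua$ with $u=v_\ell$. Then $v,w,v_1,\dots,v_\ell$ is induced, it avoids $a$ and $b$, and $\ell\le2L$. Lemma 1 performs the switch $(a,u,v,b)$ in at most $8L$ swaps. It uses case 1 with $b\in X_w$, or case 2 with $c\notin X_u$. Call the result $G'$.

*Step 2: locating $u$ and $a$.* Let $G^-$ be $G$ without $ua$, $vb$ and the edges at $w$. It contains the tree up to level $j'-2$. Let $Y\supseteq G^-$ have maximum degree at most $\Delta$, and suppose that every edge of $Y$ outside $G$ has both ends in $\{u,a\}\cup\bigcup_{i\ge j'-2}V_i$. Let $U_j(Y)$ be the set of nodes at distance $j-1$, $j$ or $j+1$ from node $1$ in $Y$. We claim that

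$$u,a\in U_j(Y),\qquad|U_j(Y)|\le4\Delta^2s.\tag{4}$$

The tree paths to $u$ and $a$ survive in $Y$. A path from node $1$ needs at least $j-1$ steps to reach $u$, $a$ or any new edge. This proves the first claim. If a node of $U_j(Y)$ has a shortest path without new edges, it lies in $V_{j-1}\cup V_j\cup V_{j+1}$, which has at most $8s$ nodes. Otherwise it lies within distance two of $u$ or $a$. Hence $|U_j(Y)|\le8s+2(\Delta^2+1)$, which proves (4).

*Step 3: weight arriving at $G'$.* Given $G'$, the graph $G$ and all random choices are determined by $j\le L$, by $u,a\in U_j(G')$, and by the neighbors $b$ of $u$ and $v$ of $a$. By (4), each such outcome has weight at most $256\Delta^4/(W^2|U_j(G')|^2)$. The total weight arriving at $G'$ is therefore at most $256\Delta^6L/W^2$. Since $L=O(W\ln^2n)$, some $W=O(\Delta^6\ln^2n)$ makes this at most $\frac14$. We fix this $W$, so that $L\lesssim1$.

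*Step 4: load.* Fix a swap, starting from a graph $Z$. There are $\lesssim1$ choices for $s,j,j'$, the node $w$ and its two current path neighbors. Join these two neighbors and delete the edges at $w$. The resulting graph $Y$ contains $G^-$. Its edges outside $G$ are $vv_1$, possibly one of $ub,uc$, and possibly $va$. So (4) applies, and there are $\lesssim s$ choices for $u$.

If $va$ is present, there are $\lesssim s$ choices for $a$ by (4), and $v$ is a neighbor of $a$. If it is absent, delete from $Y$ the new edge at $u$, if any; there are at most $\Delta+1$ choices for this. The only remaining new edge is $vv_1$, so level $j'-2$ of the resulting graph is $V_{j'-2}$. This level has at most $3s$ nodes and contains the neighbor $v_1$ of $v$.

In both cases there are $\lesssim s^2$ choices for $(u,v)$. By Lemma 1, the load is $\lesssim1$.

*Step 5: iteration.* Let $\mathcal F_i$ be the set of graphs having a node at distance more than $8Li$ from node $1$. For $i\ge1$, the construction sends $\mathcal F_i$ into $\mathcal F_{i-1}$, because each swap changes distances by at most one. By (2) and Steps 3–4,

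$$\|f\|^2_{\mathcal F_i}\le\Lambda'\mathcal Q(f)+\tfrac12\|f\|^2_{\mathcal F_{i-1}},\qquad\Lambda'\lesssim1.$$

Iterate from $i=\lceil3\log_2n\rceil$, and take $R=8Li$ and $\Lambda=2\Lambda'$. ∎

From now on let $\mathcal S=\Omega\setminus\mathcal F$. Graphs in $\mathcal S$ have diameter at most $2R$.

### 3.4 Entropy inequalities for a fixed degree sequence

Call a switch *obstructed* if it disconnects the graph or if its four nodes have a common neighbor. Let $\omega(G)$ be the number of obstructed switches of $G$.

**Lemma 3** (Comparison). *For all $f$,*

$$\sum_{G\in\mathcal S}\ \sum_{G\to G'\text{ unobstructed}}(f(G)-f(G'))^2\lesssim n^2\mathcal Q(f),\tag{5}$$

$$\mathcal W(f)\lesssim n\mathcal Q(f)+n^{-2}\|f\|^2+\frac1n\sum_{G\in\mathcal S}\omega(G)f(G)^2.\tag{6}$$

*Proof.* Consider an unobstructed switch $G\to G'$ with $G\in\mathcal S$. If its four nodes span a third edge, it is a swap.

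Otherwise the three perfect matchings of the four nodes give three simple graphs $G,G',G''$. In each of $G$ and $G'$, take a shortest path between the two matching edges. It is induced and has length at least two. It also has length at most $4R+1$, because every node is joined to one of the four nodes by a path of length at most $2R$ that avoids the matching edges.

The hypotheses of Lemma 1 hold for this path, since it is shortest and the four nodes have no common neighbor. Thus $G$ can be led to $G'$ or $G''$, and $G'$ can be led to $G$ or $G''$. In all cases $G$ and $G'$ are joined by $\lesssim1$ swaps. By Lemma 1, each swap is used by $\lesssim n^2$ pairs $(G,G')$. Now (1) gives (5).

For (6), apply (5) to the unobstructed switches with an end in $\mathcal S$. Bound every other term by $2f(G)^2+2f(G')^2$. A graph in $\mathcal S$ then occurs $O(\omega(G))$ times, and a graph in $\mathcal F$ occurs $O(m^2)$ times. Lemma 2 bounds the contribution of $\mathcal F$. ∎

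We record when a switch of two edges $e,e'$ can disconnect a graph. This requires $G-e-e'$ to be disconnected. If exactly one of the two edges is a bridge, the new edges rejoin the two components. Hence either both are bridges, or neither is and $e'$ lies on every cycle through $e$. In the latter case, for $G\in\mathcal S$, the edge $e$ leaves at most $4R+1$ choices for $e'$.

**Lemma 4** (Obstructed switches). *Let $\mathcal A\subseteq\mathcal S$, and let $\mathcal A^+$ consist of the graphs in $\Omega$ at most one switch away from $\mathcal A$. Then*

$$\frac1n\sum_{G\in\mathcal A}\omega(G)f(G)^2\lesssim n\mathcal Q(f)+\|f\|^2_{\mathcal A^+}.$$

*Proof.* If $m\le10\Delta^3$, then $\omega\lesssim1$ and the claim is immediate. Assume $m>10\Delta^3$.

A *leaf block* is an inclusion-minimal set $S\not\ni1$ with exactly one boundary edge. Leaf blocks are pairwise disjoint. Each induces a connected subgraph without bridges and with at least $|S|$ edges. Every bridge lies on the breadth-first path from node $1$ to some leaf block, so there are at most $R$ bridges per leaf block.

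Let $\beta_s\le n/s$ count the leaf blocks with size in $[s,2s)$, for $s$ a power of two. At most $n\Delta^4$ switches have a common neighbor. Therefore

$$\omega(G)\lesssim n+\Big(\sum_s\beta_s\Big)^2\lesssim n+\sum_s\beta_s^2\lesssim n\Big(1+\sum_S\frac1{|S|}\Big).\tag{7}$$

Blocks with $|S|>m/(4\Delta)$ contribute $\lesssim1$ to the last sum. To each other block of each $G\in\mathcal A$, give weight $1/|S|$ and spread it as follows. Choose uniformly an edge $au$ inside $S$. Then choose uniformly an edge $vb$ disjoint from $S$ and at distance at least three from $au$; there are at least $m/4$ such edges. Perform the switch $(a,u,v,b)$ with a fixed orientation of the two edges. It is unobstructed, because $au$ lies on a cycle inside $S$. Each outcome has weight at most $4/(m|S|^2)$. By (5), the weighted sum of $(f(G)-f(G'))^2$ is $\lesssim n\mathcal Q(f)$.

In the resulting graph $G'$, the set $S$ is connected and has three boundary edges, namely $av$, $ub$ and the old bridge. Suppose $|S|\in[s,2s)$. Given $G'$, there are $2m$ choices for $(a,v)$. A breadth-first search from $a$ that does not cross the three boundary edges scans at most $2\Delta s$ half-edges. The other two boundary edges are determined by the ranks at which they are scanned. So the weight arriving at $G'$ is at most

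$$\sum_s2m\,(2\Delta s)^2\,\frac4{ms^2}\lesssim1.$$

The claim follows from (7) and $f(G)^2\le2(f(G)-f(G'))^2+2f(G')^2$. ∎

**Lemma 5** (Entropy bound). *For all $f$, $\ H_\nu(f)\lesssim n\mathcal Q(f)+\|f\|^2$.*

*Proof.* A permutation of the $2m$ half-edges defines a multigraph by pairing consecutive entries. Let $F$ equal $f(G)$ if this multigraph is some $G\in\Omega$, and zero otherwise. The left side in Proposition 2 is then $\nu H_\nu(f)$.

Applied to $G\in\Omega$, a transposition leaves $G$ unchanged, performs a switch, or creates a loop or multiple edge. Each switch arises from $O(1)$ transpositions. The last possibility requires two edges at distance at most one, so it arises from $\lesssim n$ transpositions. Hence $H_\nu(f)\lesssim\mathcal W(f)+\|f\|^2$. Apply (6) and Lemma 4 with $\mathcal A=\mathcal S$. ∎

Lemma 5 suffices for the formation time. For uniformity we must remove its last term.

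**Lemma 6** (Logarithmic Sobolev inequality). *There are absolute $C_0,c_0>0$ such that $H_{1/|\Omega|}(f)\lesssim n\mathcal Q(f)$ for all $f$ in each of the following cases:*

*(a) $n\ge(\Delta\ln n)^{C_0}$;*

*(b) all degrees equal $k=\Delta$, and $k$ is even or $k\le n^{c_0}$.*

*Proof.* Let $\bar f$ be the mean of $f$ on $\Omega$. Rothaus's lemma [17] states that

$$H_{1/|\Omega|}(f)\le H_{1/|\Omega|}(f-\bar f)+2\|f-\bar f\|^2.$$

Since $H_{1/|\Omega|}\le H_\nu$, Lemma 5 reduces the claim to $\|f\|^2\lesssim n\mathcal Q(f)$ for $f$ of mean zero.

*Case (a).* Throughout, $C_0$ is taken large enough. Let $\mathcal A=\{G\in\mathcal S:\omega(G)\ge\sqrt n\}$. By (3), (6) and Lemma 4,

$$\|f\|^2\lesssim n\mathcal Q(f)+n^{-1/2}\|f\|^2+\|f\|^2_{\mathcal A^+}.\tag{8}$$

We show that $\mathcal A^+$ is very rare. Call a node set $S$ *dense* if it spans at least $\frac65|S|$ edges. The four nodes of a switch together with a common neighbor form a dense set. A nonempty set with at most two boundary edges has at least four nodes and spans at least $(3|S|-2)/2$ edges, so it is dense too.

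We claim that every $G\in\mathcal A$ has at least $2n^{1/5}$ disjoint dense sets. If half of its obstructed switches have a common neighbor, this follows by greedy selection, since each such five-node set meets $\lesssim1$ others.

Otherwise, consider the inclusion-minimal nonempty sets avoiding node $1$ with at most two boundary edges, and let $q$ be their number. Writing $\partial$ for the edge boundary, we have

$$|\partial(S\setminus S')|+|\partial(S'\setminus S)|\le|\partial S|+|\partial S'|,$$

so by minimality these sets are pairwise disjoint. Take a shortest path from node $1$ to each of them. These paths have at most $qR$ edges in total, and they meet every edge cut of size at most two. By the observation before Lemma 4, there are $\lesssim q^2$ disconnecting switches. Thus $\sqrt n\lesssim q^2$, and the claim follows.

At least $n^{1/5}$ of the disjoint dense sets have size at most $n^{4/5}$. The union of $\lceil n^{1/10}\rceil$ of these is dense and has size $s\in[n^{1/10},2n^{9/10}]$. After one switch it still spans at least $j=\lceil7s/6\rceil$ edges. In the configuration model, the probability that some set of size $s$ spans $j$ edges is at most

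$$\binom ns\binom{\Delta s}j\Big(\frac{\Delta s}{2m-2j}\Big)^j\le\Big[e\,(e\Delta^2)^{7/6}(s/n)^{1/6}\Big]^s\le e^{-s}.$$

Hence $\nu|\mathcal A^+|\le2\exp(-n^{1/10})$. The variational inequality for relative entropy, applied to a multiple of the indicator of $\mathcal A^+$, gives

$$\|f\|^2_{\mathcal A^+}\ln\frac1{\nu|\mathcal A^+|}\le H_\nu(f)+\|f\|^2\ln2.$$

By Lemma 5, $\|f\|^2_{\mathcal A^+}\lesssim n^{-1/10}(n\mathcal Q(f)+\|f\|^2)$. Substitute this in (8). For large $C_0$, the terms in $\|f\|^2$ on the right can be absorbed on the left.

*Case (b).* We may assume that (a) fails, so $n\lesssim1$. For even $k$ and $n\ge8$, use the polynomial bound in Proposition 4. If $k\le n^{c_0}$ with $c_0=1/(2C_0)$, the failure of (a) bounds $n$ by an absolute constant. Only finitely many cases remain, and in each of them swaps connect $\Omega$ by Proposition 4. ∎

### 3.5 Convergence of the degrees

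For a degree sequence, put

$$J=\sum_{i:\,d_i>k}\Big\lceil\frac{d_i-k}2\Big\rceil,$$

and let $\rho(G)$ be the number of ready nodes of $G$. The next lemma makes quantitative the idea, used in [2, Lemma 4.8], of shrinking a cycle to a triangle by swaps.

**Lemma 7** (Access to repairs). *If $k\le d_i\le\Delta$ for all $i$ and $nk$ is even, then*

$$J\|f\|^2\lesssim n\Big(\mathcal Q(f)+\sum_{G\in\Omega}\rho(G)f(G)^2\Big)\qquad\text{for all }f.$$

*Proof.* For every $G\in\mathcal S$ and every $i$ with $d_i>k$, we give a sequence of $\lesssim1$ swaps after which $i$ or a neighbor of $i$ is ready.

*Node $i$ is odd.* The number of odd nodes is even, because $2m-nk$ is even. Let $i,v_1,\dots,v_\ell$ be a shortest path to another odd node. If $\ell=1$, then $i$ is ready, so let $\ell\ge2$.

If $i$ has a neighbor $v_0\ne v_1$ not adjacent to $v_1$, transport $i$ along the path. It ends next to $v_\ell$ and is ready. Otherwise $v_1$ is adjacent to $i$, to all other neighbors of $i$, and to $v_2$. Then $d_{v_1}\ge d_i+1\ge k+2$ and $v_1$ lies in a triangle, so $v_1$ is ready.

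*Node $i$ is not odd and lies on a cycle.* Now $d_i\ge k+2$. If $i$ lies in a triangle, it is ready. Otherwise let $i,v_1,\dots,v_\ell,i$ be a shortest cycle through $i$, so that $3\le\ell\lesssim1$. Let $v_0$ be a third neighbor of $i$. Transport $i$ along $v_0,i,v_1,\dots,v_{\ell-1}$. It then forms a triangle with $v_{\ell-1}$ and $v_\ell$.

*Node $i$ is not odd and lies on no cycle.* All edges at $i$ are bridges. Let $o$ be the smallest node other than $i$. Let $v_0$ be the neighbor of $i$ in the direction of $o$, and let $v_1$ be another neighbor. The branch behind $v_1$ has minimum degree at least two, so it contains a cycle. Transport $i$ along a shortest path to a cycle in that branch, and then onto an edge of the cycle. The diameter remains $\lesssim1$. Continue as in the previous case.

During and after this preliminary transport, its bypass is a bridge separating $i$ from $o$. It therefore lies on a shortest path between them, and it has $\lesssim1$ possible positions once $i$ is known.

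Give every sequence weight one. Given a graph of a sequence and the node $i$, the initial graph is determined by the path neighbors of $i$ and the bypass in each of at most two transports. This gives $\lesssim n$ possibilities. A given swap leaves four choices for $i$, so its load is $\lesssim n$. A given final graph $G'$ leaves at most $(\Delta+1)\rho(G')$ choices for $i$, so it receives weight $\lesssim n\rho(G')$.

At least $J/\Delta$ nodes have $d_i>k$. Hence (2) gives

$$J\|f\|^2_{\mathcal S}\lesssim n\Big(\mathcal Q(f)+\sum_G\rho(G)f(G)^2\Big).$$

Finally, $J\lesssim n$, and Lemma 2 gives $\|f\|^2\le2\|f\|_{\mathcal S}^2+2\Lambda\mathcal Q(f)$. ∎

*Proof of Theorem 1.*

**Statement (i).** In every rule, the ends of each removed edge remain joined by a path. In Rule 4 this path uses a third neighbor of $i$ adjacent to $a$. So the graph stays connected.

No rule lowers a degree to a value below $k$. In the clique case of Rule 4, this holds because $d_a,d_b\ge d_i$. Rule 2 raises only degrees below $k$, and raises them to at most $k+1$. Rule 3 raises only the degree of an odd node, by one. So once $d_i\ge k$, the quantity $\lceil(d_i-k)/2\rceil$ never increases. This gives the bound $\Delta$.

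Let $D=\sum_i\max\{k-d_i,0\}$. Rule 2 lowers $D$ by at least one and raises $J$ by at most one. Rules 3 and 4 keep $D$ fixed and lower $J$ by at least one. Thus there are at most $2D(0)+J(0)\le2\sum_i|d_i(0)-k|$ repairs.

**Statement (ii).** At least $D/k$ nodes have degree below $k$, and each executes Rule 2 at rate $\frac12$. Hence $\mathbb ED(t)\le nk\,e^{-t/(2k)}$. By the strong Markov property, it suffices to treat initial graphs with all degrees in $[k,\Delta]$.

Let $q(G,G')$ denote the transition rates. The draw of the swap $(a,i,j,b)$ has rate $1/(2d_i^2d_j)$, and so does the draw of its inverse $(b,i,j,a)$. Thus swap rates are symmetric and at least $1/(2\Delta^3)$. Repairs occur at total rate $\rho(G)/2$.

Call a graph *unfinished* if it is not $k$-regular. Let $p(G)=\operatorname{Prob}(\mathcal G(t)=G)$, and let $P_{\mathbf d}$ be the total probability of $\Omega_{\mathbf d}$. Put $g(G)=p(G)/(P_{\mathbf d}\nu_{\mathbf d})$ for unfinished $G\in\Omega_{\mathbf d}$, and $g(G)=1$ for $k$-regular $G$. With sums over unfinished graphs and their degree sequences, define

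$$P=\sum_Gp(G),\qquad\bar J=\sum_Gp(G)J(G),\qquad\kappa=\tfrac12\sum_Gp(G)\rho(G),$$

$$\bar H=\sum_Gp(G)\ln g(G)=\sum_{\mathbf d}H_{\nu_{\mathbf d}}(\sqrt p\,)\ge0,\qquad\bar{\mathcal Q}=\sum_{\mathbf d}\mathcal Q_{\mathbf d}(\sqrt p\,).$$

Here $\mathcal Q_{\mathbf d}$ is the form $\mathcal Q$ on $\Omega_{\mathbf d}$. Note that $P\le\bar J$. Summing Lemmas 5 and 7 over $\mathbf d$ gives

$$\bar H+\bar J\le n\Lambda_1\big(2\Delta^{-3}\bar{\mathcal Q}+\kappa\big)\qquad\text{for some }1\le\Lambda_1\lesssim1.\tag{9}$$

For $t>0$, the support of $p$ is the fixed set of reachable graphs, and

$$\frac{d\bar H}{dt}=\sum_{G\text{ unfinished}}\ \sum_{G'}p(G)\,q(G,G')\ln\frac{g(G')}{g(G)}.$$

By symmetry and the inequality $(x-y)\ln(x/y)\ge4(\sqrt x-\sqrt y)^2$, the swaps contribute at most $-2\Delta^{-3}\bar{\mathcal Q}$. For the repairs, use $\ln x\le\ln M+x/M$ with a constant $M\ge1$. They contribute at most

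$$\kappa\ln M+\frac1M\sum_{\mathbf d}P_{\mathbf d}\sum_{G\in\Omega_{\mathbf d}}\ \sum_{G\to G'\text{ repair}}q(G,G')\,\nu_{\mathbf d}\,g(G').\tag{10}$$

We bound the inner double sum for a fixed $\mathbf d$. The terms with $G'$ regular add up to at most $n\nu_{\mathbf d}|\Omega_{\mathbf d}|\le n$.

Suppose that $G'\in\Omega_{\mathbf d'}$ is unfinished. Rules 3 and 4 do not increase $m$, and they lower degrees by at most six in total. So $\nu_{\mathbf d}\le\Delta^6\nu_{\mathbf d'}$, and

$$\nu_{\mathbf d}\,g(G')\le\Delta^6\,p(G')/P_{\mathbf d'}.$$

The right side sums to $\Delta^6$ over $\Omega_{\mathbf d'}$. A repair changes edges among at most three nodes. Hence there are $n^{O(1)}$ possible sequences $\mathbf d'$, and each $G'$ has total incoming repair rate $n^{O(1)}$. Therefore (10) is at most $\kappa\ln M+n^{C_1}P/M$ for an absolute $C_1$.

Take $M=2n^{C_1+1}\Lambda_1$, so that $\ln M\lesssim1$, and put

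$$\Phi=\bar H+(1+\ln M)\bar J.$$

Each repair lowers $J$, so $d\bar J/dt\le-\kappa$. With (9), this gives

$$\frac{d\Phi}{dt}\le-2\Delta^{-3}\bar{\mathcal Q}-\kappa+\frac{\bar J}{2n\Lambda_1}\le-\frac{\bar H+\bar J}{2n\Lambda_1}\le-\frac{\Phi}{2n\Lambda_1(1+\ln M)}.$$

The function $\Phi$ is continuous at $t=0$, with $\Phi(0)\le n^{O(1)}$, and $P\le\Phi$. Hence $P\le n^{O(1)}e^{-t/(n\Lambda_2)}$ for some $\Lambda_2\lesssim1$. No repair applies to a $k$-regular graph, so regularity persists. This proves (ii).

**Statement (iii).** On connected $k$-regular graphs the rates are symmetric, and the chain is irreducible by Proposition 4. Together with (ii), this proves convergence to the uniform law.

Now assume that $k$ is even or $k\le n^{c_0}$, and start from any connected $k$-regular graph. The relative entropy of the law $p$ with respect to the uniform law is $H_{1/|\Omega|}(\sqrt p)$. It is initially at most $n^2$, and its derivative is at most $-2k^{-3}\mathcal Q(\sqrt p)$. By Lemma 6(b), it decays exponentially at rate at least $1/(n(k\ln n)^{O(1)})$. Pinsker's inequality, statement (ii) and the strong Markov property give the claimed bound, after enlarging $C$.

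**Statement (iv).** For fixed $k$ and large $n$ we have $k\le n^{c_0}$. Proposition 1 remains true after conditioning on connectivity. Combine it with (iii). ∎

## 4 Limits of performance and attacks

### 4.1 A linear lower bound

In an *$r$-local protocol*, each agent acts at rate one. It replaces the subgraph induced by its ball of radius $r$ with a random graph on the same nodes. The law of the replacement may depend on that subgraph, on the degrees and identifiers of its nodes, and on $n$.

**Definition 2.** An $r$-local protocol is *monotone* if:

(a) it never disconnects a connected graph;

(b) from a graph with minimum degree at least $k$, it never increases $\sum_i|d_i-k|$;

(c) between two connected graphs with the same multiset of degrees, its rates in the two directions are equal.

The MFOR-REG Protocol is monotone with $r=3$, since every repair changes the multiset of degrees. The CFOR-REG Protocol does not satisfy (b).

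**Theorem 2.** *Fix $k\ge3$ and $r\ge1$. There is $c>0$ such that, for every monotone $r$-local protocol and all large $n$ with $nk$ even, some connected initial graph of maximum degree $k+1$ fails to become $k$-regular by time $cn$ with probability at least $\frac12$.*

*Proof.* Let $\Omega^*$ be the set of connected graphs with two *special* nodes of degree $k+1$ and all other degrees equal to $k$. Call an agent *critical* if its ball contains both special nodes, or contains a special node and a cycle.

An agent that is not critical keeps the graph in $\Omega^*$. If its ball has no special node, then (b) forbids any change of degree. Otherwise its ball is a tree with one special node. The same view occurs in some tree on $n$ nodes, so by (a) the action cannot reduce the number of edges. After the action, the ball therefore satisfies $\sum(d_i-k)\ge1$, while (b) gives $\sum|d_i-k|\le1$. So it again has exactly one special node, and all its other degrees equal $k$.

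Start from the uniform law on $\Omega^*$, and kill the process when it leaves $\Omega^*$. By (c), its law at every time is bounded above by the uniform law. The probability of leaving by time $t$ is thus at most $t$ times the expected number of critical agents in a uniform graph of $\Omega^*$.

There are always $O(1)$ critical agents. If one exists, then the ball of radius $2r$ around a special node contains the other special node or a cycle. In the configuration model this has probability $O(1/n)$, because exploring the two balls involves $O(1)$ pairings. The configuration model with these degrees is simple and connected with probability bounded away from zero [18, 19].

The probability of leaving $\Omega^*$ by time $t$ is therefore $O(t/n)$. Some initial graph attains this average bound. ∎

For fixed $k$ and bounded initial degrees, Theorems 1 and 2 determine the best worst-case formation time of monotone protocols up to a polylogarithmic factor.

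### 4.2 Recovery after attacks

The protocol has no state other than the graph, and Theorem 1 is uniform over initial graphs. Suppose that an attacker with full knowledge of the network removes nodes and alters links in any way, and then stops. Theorem 1 applies to each surviving component whose size $n'$ satisfies $n'>k$ with $n'k$ even. The time is counted from the end of the attack, and $\Delta$ is computed from the degrees at that moment. The agents do not need to detect the attack or learn $n'$. We claim no guarantee while the attack is in progress.

## 5 Conclusions

For $3\le k<n$ with $nk$ even, a memoryless local protocol turns every connected network into a $k$-regular one in time $n(\Delta\ln n)^{O(1)}$, without ever disconnecting it. For even $k$ or $k\le n^{c_0}$, the result is nearly uniform within the same time. For bounded degrees, no monotone protocol is faster by more than a polylogarithmic factor. The exponent of $\Delta\ln n$ has not been optimized. It remains open whether the dependence on $\Delta$ can be removed, and whether a memoryless local protocol that is not monotone can reach regularity in sublinear time.
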